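# Sharp Information-Growth Thresholds for the Asymptotic Optimality of Multi-Decision Sequential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix sequential probability ratio test (MSPRT) and its mixture and adaptive versions are known to minimize moments of the sample size, to first order, in non-i.i.d. models whose information $\psi(n)$ grows like a power of $n$. We determine how slowly the information may grow. For a class of non-stationary one-parameter models there are three different thresholds. The standard formula for the minimal moments holds if and only if $\psi(n)\gg(\log n)^2$. The MSPRT is first-order optimal if and only if $\psi(n)\gg(\log n)^{3/2}$. A uniformly first-order optimal test exists if and only if $\psi(n)\gg\log n\,\log\log n$, and the mixture test is then such a test. In particular, a mixture test can beat Wald's test by an unbounded factor for two simple hypotheses. We also find the exact asymptotics of the minimal moments and a test attaining them.

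## 1. Introduction

Let $X_1,X_2,\dots$ be observed sequentially in order to choose between hypotheses with prescribed error probabilities. For i.i.d. data and two simple hypotheses, Wald's SPRT minimizes both expected sample sizes [18]. Lorden [10] showed that the MSPRT does so up to $o(1)$ for several hypotheses. Recent work on independent, identically distributed streams includes second-order results for multiple testing [8] and first-order results for arbitrary composite nulls [4].

The non-i.i.d. theory began with Lai [7] and was developed for non-stationary models in [6, 15, 17]. Tartakovsky [16] treats the MSPRT, a mixture version (MMSPRT), and an adaptive version (AMSPRT) based on an idea of Robbins and Siegmund [14]. He assumes that the log-likelihood ratios, divided by a function $\psi(n)$, converge in an $r$-complete sense. With $\Psi=\psi^{-1}$, he proves that these tests attain the minimal $r$-th moment to first order, and that it has the form
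$$
\inf \mathsf E_\theta[T^r]\sim \Psi(|\log\alpha|/I)^r, \tag{1.1}
$$
where $I$ is an information number.

The assumptions on $\psi$ in [16] are described there as requiring faster than logarithmic growth. One of them, however, is $\lim_{\delta\to1}\lim_{\tau\to\infty}\Psi(\delta\tau)/\Psi(\tau)=1$. This excludes $\psi(n)=(\log n)^\beta$ for every $\beta$, although in standard models $r$-complete convergence holds for all $r$ once $\beta>1$. Such rates arise when a signal fades roughly like $n^{-1/2}$. Where, between the logarithm and the powers, does each test stop being optimal?

The present paper answers this question for the models of Section 2. Write $\psi\gg f$ for $\psi(n)/f(n)\to\infty$.

| Property | Holds exactly when |
|---|---|
| Formula (1.1) is correct | $\psi\gg(\log n)^2$ |
| The MSPRT is first-order optimal | $\psi\gg(\log n)^{3/2}$ |
| The MMSPRT is uniformly first-order optimal | $\psi\gg\log n\,\log\log n$ |
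| Some test is uniformly first-order optimal | $\psi\gg\log n\,\log\log n$ |

In exact exponential families the AMSPRT has the same threshold as the MMSPRT. Theorem 4.1 gives the formula that replaces (1.1) throughout the range. Theorem 4.3 extends the sufficiency of the rate $(\log n)^{3/2}$ to general dependent models under a Bernstein condition. Theorem 5.4 treats logarithmic growth.

The mechanism is as follows. When $\psi$ grows slowly, $\mathsf E_\theta[T^r]$ is dominated by unusually long runs, on which the data appear to come from a parameter $\vartheta$ slightly closer to the competing hypothesis. An optimal test must be efficient at $\vartheta$. The mixture test adapts to $\vartheta$ at a small cost, whereas the MSPRT does not adapt.

Several ingredients have precedents. Likelihood ratios at an intermediate parameter appear in Anderson [1] and Lorden [9]. For i.i.d. data, power tilts of the likelihood ratio are used by Clerico et al. [3] for exponentially discounted rewards, and by Forré [5] for the type II error at a fixed horizon. The penalty $\frac12\log|\log\alpha|$ for mixing is due to Pollak and Siegmund [12] and Pollak [11]. Our almost-everywhere lower bound adapts the volume argument of Rissanen [13]. To our knowledge, the thresholds above and the exact asymptotics behind them are new.

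## 2. Problem formulation

Let $\Theta$ be a compact interval and $\mathscr F_n=\sigma(X_1,\dots,X_n)$. The measures $\mathsf P_\theta$, $\theta\in\Theta$, are equivalent on each $\mathscr F_n$, with densities $p_{\theta,n}$. Put $\ell_n(\theta)=\log p_{\theta,n}$ and $\lambda_{\theta,\vartheta}(n)=\ell_n(\theta)-\ell_n(\vartheta)$.

The hypotheses are $\mathsf H_i:\theta\in\Theta_i$, $i=0,\dots,N$. The $\Theta_i$ are disjoint closed intervals, possibly single points, in the interior of $\Theta$. The rest of $\Theta$ is the indifference zone. A test $(T,d)$ belongs to $\mathbb C(\boldsymbol\alpha)$ if
$$
\sup_{\theta\in\Theta_j}\mathsf P_\theta(d=i)\le\alpha_{ji}\quad\text{for all } i\ne j,
$$
where $\{d=i\}\subset\{T<\infty\}$. Put $a_{ji}=|\log\alpha_{ji}|$. The matrices $\boldsymbol\alpha$ are indexed by a real parameter $A\to\infty$, and $a_{ji}/A\to c_{ji}\in(0,\infty)$.

Fix $r\ge1$ and define
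$$
V_\theta=\inf_{\mathbb C(\boldsymbol\alpha)}\mathsf E_\theta[T^r],\qquad \Delta_\theta(T)=\log\frac{\mathsf E_\theta[T^r]}{V_\theta}.
$$
A family of tests in $\mathbb C(\boldsymbol\alpha)$ is *first-order optimal at* $\theta$ if $\Delta_\theta(T)\to0$. We write $x\doteq y$ for $x=y+o(y)+o(1)$. Unless stated otherwise, we assume two conditions.

**C1.** *Slow Growth Condition.* The function $\psi$ is an increasing bijection of $[0,\infty)$ with inverse $\Psi$. For $\tau\ge\tau_0>0$, the function $\rho(\tau)=\Psi'(\tau)/\Psi(\tau)$ is continuous, $\rho(\tau)\downarrow0$, and $\tau\rho(\tau)\uparrow\infty$.

For example, C1 holds for $\psi(n)=\log^\beta(1+n)$ with $\beta>1$.

**C2.** *Model Condition.* There are $\mathscr F_n$-measurable statistics $Z_n$, with $Z_0=0$, and a function $b\in C^3(\Theta)$, with $b''>0$, such that
$$
\ell_n(\theta)=\theta Z_n-\psi(n)b(\theta)+R_n(\theta),\qquad |R_n(\theta)-R_n(\vartheta)|\le C|\theta-\vartheta|.
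$$
The remainder may be random, but the constant $C$ is not.

Let $I(\theta,\vartheta)=b(\vartheta)-b(\theta)-(\vartheta-\theta)b'(\theta)$. Let $\eta_j$ be the point of $\Theta_j$ nearest to $\theta$, and put
$$
I_j(\theta)=I(\theta,\eta_j),\qquad L_i(\theta)=\max_{j\ne i}\frac{c_{ji}}{I_j(\theta)}\in(0,\infty],\qquad L(\theta)=\min_iL_i(\theta)<\infty .
$$
An interior point $\theta$ is *regular*, with index $i$, if $i$ is the only minimizer of $L_i(\theta)$. It is *nondegenerate* if, in addition, the maximum in $L_i(\theta)$ is attained at a single *dominant* index $j$.

The regular points form an open set containing every $\Theta_i$. All but finitely many of them are nondegenerate. Indeed, on each interval outside $\Theta_j\cup\Theta_k$, the derivative of $c_{ki}I_j-c_{ji}I_k$ is $b''$ times a nonzero affine function.

All tests considered below have the form
$$
T_i=\inf\{n\ge1:\lambda^*_{ij}(n)\ge a_{ji}\ \text{for all } j\ne i\},\qquad \lambda^*_{ij}(n)=\log q^{ij}_n-\sup_{\Theta_j}\ell_n. \tag{2.1}
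$$
Here $T=\min_iT_i$, the decision $d$ is the least minimizing index, and $(q_n^{ij})_n$ is a consistent sequence of probability densities. By Ville's maximal inequality, each such test belongs to $\mathbb C(\boldsymbol\alpha)$. The three tests of [16] are:

- The MSPRT $T_*$, for $\Theta_i=\{\theta_i\}$, uses $q_n^{ij}=p_{\theta_i,n}$.
- The MMSPRT $T_\pi$ uses $q_n=\int p_{\zeta,n}\,\pi(d\zeta)$. We take $\pi$ to have a positive continuous density on $\Theta$.
- The AMSPRT $\widehat T$ uses $\log q_n=\sum_{m\le n}[\ell_m(\hat\theta_{m-1})-\ell_{m-1}(\hat\theta_{m-1})]$. We take $\hat\theta_m$ to maximize $\ell_m$ over $\Theta$.

## 3. Asymptotic lower bounds for moments of the sample size

### 3.1. Preliminary estimates

The positive constants $c,C,z_0$ may change from line to line. They do not depend on $A$.

Let $h(\tau)=r\log\Psi(\tau)$ for $\tau\ge\tau_0$, extended by its tangent line to $[0,\tau_0]$. Then $h$ is increasing and concave, and $\tau h'(\tau)$ is nondecreasing. Hence
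$$
|h'(\tau)-h'(\tau')|\le h'(\tau)\,|\tau-\tau'|/\tau'. \tag{3.1}
$$
The function $g(n)=e^{h(\psi(n))}$ differs from $n^r$ by a bounded amount. Since the moments to be compared tend to infinity, we may replace $T^r$ by $g(T)$.

By C1, $\Psi'\to\infty$, so the increments $\psi(n+1)-\psi(n)$ are bounded. Thus $n_k=\min\{n:\psi(n)\ge k\}$ satisfies $\psi(n_k)=k+O(1)$.

Put $W_n^\xi=Z_n-\psi(n)b'(\xi)$. By C2,
$$
\lambda_{\zeta,\eta}(n)=(\zeta-\eta)W_n^\xi+\psi(n)\,[I(\xi,\eta)-I(\xi,\zeta)]+O(|\zeta-\eta|). \tag{3.2}
$$
Apply Ville's inequality to the $\mathsf P_\xi$-martingales $\exp\lambda_{\xi\pm z,\xi}(n)$. For every finite stopping time $S$, $0<z\le z_0$ and $y\ge0$, it gives
$$
\mathsf P_\xi\big\{\exists n\ge S:\ |W_n^\xi-W_S^\xi|>Cz(\psi(n)-\psi(S))+y\ \big|\ \mathscr F_S\big\}\le Ce^{-zy}. \tag{3.3}
$$
Taking $z=A^{-1/2}$, we obtain for each fixed $K$
$$
\max_{n:\,\psi(n)\le KA}|W_n^\xi|=O_P(\sqrt A)\quad\text{under }\mathsf P_\xi . \tag{3.4}
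$$
Both estimates are uniform for $\xi$ in compact subsets of the interior of $\Theta$.

Fix a regular point $\theta$ with index $i$, and fix $j\ne i$. Write $\eta=\eta_j$, $a=a_{ji}$ and $I=I_j(\theta)>0$. For $y>0$, define
$$
\nu_\zeta(y)=\inf\{n:\lambda_{\zeta,\eta}(n)\ge y\},\qquad \bar\nu_\zeta(y)=1+\sup\{n:\lambda_{\zeta,\eta}(n)<y\}.
$$

**Lemma 3.1.** *Let $\nu=\nu_\zeta(x)$ and $\bar\nu=\bar\nu_\zeta(x)$. Uniformly in $x>0$ and in $\xi,\zeta$ near $\theta$, these times are $\mathsf P_\xi$-a.s. finite, and*
$$
\mathsf P_\xi\{\lambda_{\zeta,\eta}(\nu)-x>y\}\le Ce^{-cy},\qquad \mathsf P_\xi\{\psi(\bar\nu)-\psi(\nu)>y\mid\mathscr F_\nu\}\le Ce^{-cy}.
$$

*Proof.* Let $Y_n=\lambda_{\zeta,\eta}(n)$. By (3.2) and (3.3) with a small fixed $z$, with conditional probability at least $1-Ce^{-cy}$ we have
$$
\tfrac I2(\psi(n)-\psi(S))-y\le Y_n-Y_S\le2I(\psi(n)-\psi(S))+y\quad\text{for all }n\ge S. \tag{3.5}
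$$
Taking $S=0$ gives finiteness, and taking $S=\nu$ gives the second bound.

For the first bound, split according to the block $n_k<\nu\le n_{k+1}$ and use (3.5) with $S=n_k$. The probability is at most
$$
Ce^{-cy}\sum_k\mathsf E_\xi\big[e^{-c(x-Y_{n_k})};\,Y_{n_k}<x\big].
$$
Now apply (3.5) at the first $n_k$ for which $Y_{n_k}$ lies in a given unit interval. It shows that the expected number of such $k$ is at most $C$. Hence the sum is bounded. ∎

### 3.2. The tilted parameter

Define
$$
G_j=\max_\vartheta\ \Psi\!\left(\frac{a}{I(\vartheta,\eta)}\right)^{r}\exp\left\{-a\,\frac{I(\vartheta,\theta)}{I(\vartheta,\eta)}\right\}, \tag{3.6}
$$
where $\vartheta\ne\eta$ ranges over the segment from $\theta$ to $\eta$. The choice $\vartheta=\theta$ gives the right side of (1.1). For $\vartheta$ on this segment, put
$$
u=\frac{\theta-\vartheta}{\vartheta-\eta},\qquad s=uI(\vartheta,\eta)+I(\vartheta,\theta),\qquad t=\frac a{I(\vartheta,\eta)}.
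$$
Two applications of (3.2) with $\xi=\vartheta$ give the basic identity
$$
\lambda_{\theta,\vartheta}(n)=u\,\lambda_{\vartheta,\eta}(n)-s\,\psi(n)+O(u). \tag{3.7}
$$
Our results are expressed through the quantities
$$
\sigma^2=(\theta-\eta)^2b''(\theta),\qquad \gamma=\frac{r\rho(a/I)}{I},\qquad D=\frac{\sigma^2\gamma^2a}{2I}.
$$
By C1, $\gamma\asymp\rho(A)\to0$ and $\gamma A\to\infty$.

**Lemma 3.2.** *For large $A$, the maximizer in (3.6) is the unique solution of $s=h'(t)$. At this point*
$$
\log G_j=h(t)-st+ua,\qquad g(n)\le G_j\,e^{s\psi(n)-ua}\ \text{ for all }n. \tag{3.8}
$$
*Moreover, $\vartheta\to\theta$, $t\sim a/I$, $u\sim\gamma$, $s\sim I\gamma$, $tI(\vartheta,\theta)\sim D$, and*
$$
\log G_j-r\log\Psi(a/I)\sim D. \tag{3.9}
$$

*Proof.* As $\vartheta$ moves from $\theta$ to $\eta$, $u$ increases from $0$ to $\infty$, and $t$ increases from $a/I$ to $\infty$. Since $\partial_\vartheta I(\vartheta,x)=(\vartheta-x)b''(\vartheta)$, we have $dI(\vartheta,\theta)=-u\,dI(\vartheta,\eta)$. Therefore
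$$
\frac{ds}{du}=I(\vartheta,\eta)>0,\qquad \frac{d}{dt}\big[h(t)-tI(\vartheta,\theta)\big]=h'(t)-s.
$$
The last expression decreases strictly from a positive to a negative value. This identifies the maximizer. Relations (3.8) follow from $tI(\vartheta,\theta)=st-ua$ and the concavity of $h$.

Next, $I(\vartheta,\theta)\le s\le h'(a/I)\to0$, so $\vartheta\to\theta$ and $t\sim a/I$. By (3.1), $s\sim I\gamma$, and hence $u\sim\gamma$. Taylor's formula gives $I(\vartheta,\theta)\sim\sigma^2u^2/2$ and $I-I(\vartheta,\eta)\sim\sigma^2u$. Thus $tI(\vartheta,\theta)\sim D$ and $h(t)-h(a/I)\sim s\,a\sigma^2u/I^2\sim2D$, which proves (3.9). ∎

From now on $\vartheta,u,s,t$ denote the values at the maximizer. We attach a subscript $j$ when several indices occur. At a nondegenerate point, $G,a,I,\gamma,D$ refer to the dominant index.

For a non-dominant index $k\neq i$ we have $\log G_k\le h(t_k)$ with $t_k\le(1-c)a/I$, while $\log G\ge h(a/I)$. Hence
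$$
\log G-\log G_k\ge c\gamma A\to\infty. \tag{3.10}
$$

### 3.3. The lower bound

**Lemma 3.3.** *Let $(T,d)\in\mathbb C(\boldsymbol\alpha)$, $x=o(A)$ and $\nu=\nu_\vartheta(a+x)$. If $\mathsf P_\vartheta(T<\nu,\ d=i)\to0$, then $\mathsf P_\vartheta(T<\nu)\to0$ and*
$$
\mathsf E_\theta\, g(T\wedge\nu)\ge G_j\exp\{ux+o(u|x|)+o(1)\}.
$$

*Proof.* Let $\tau=\psi(\nu)$. By (3.2) and (3.4), with $\mathsf P_\vartheta$-probability tending to one,
$$
|\tau-t|\le C|x|+u^{-1/4}\sqrt a=o(a). \tag{3.11}
$$

Let $k\ne i$. Since $L_k(\theta)>L_i(\theta)$, there are $m\ne k$ and $\varepsilon>0$ with $tI_m(\theta)\le(1-2\varepsilon)a_{mk}$ for large $A$. By (3.2) and (3.4), $\max_{n\le\nu}\lambda_{\vartheta,\eta_m}(n)\le(1-\varepsilon)a_{mk}$ with probability tending to one. A change of measure gives
$$
\mathsf P_\vartheta(T<\nu,\ d=k)\le o(1)+e^{(1-\varepsilon)a_{mk}}\alpha_{mk}\to0 .
$$
This proves the first claim.

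Let $B\in\mathscr F_\nu$ be the event that $T\ge\nu$ and (3.11) holds. By Wald's likelihood ratio identity and (3.7),
$$
\mathsf E_\theta\, g(T\wedge\nu)\ge\mathsf E_\vartheta\big[e^{h(\tau)+\lambda_{\theta,\vartheta}(\nu)};B\big]\ge e^{u(a+x)-Cu}\,\mathsf E_\vartheta\big[e^{h(\tau)-s\tau};B\big].
$$
On $B$, inequality (3.1) yields
$$
h(\tau)-s\tau\ge h(t)-st-\frac{s(\tau-t)^2}{\tau\wedge t}\ge h(t)-st-C\Big(\frac{ux^2}a+\sqrt u\Big).
$$
Since $\mathsf P_\vartheta(B)\to1$, the lemma follows from (3.8). ∎

**Theorem 3.1.** *Let $\theta$ be regular with index $i$, and let $\nu_j^-=\nu_{\vartheta_j}(a_{ji}-u_j^{-1/2})$. For every family of tests in $\mathbb C(\boldsymbol\alpha)$ and every $j\ne i$,*
$$
\mathsf P_{\vartheta_j}(T<\nu_j^-)\to0,\qquad \mathsf E_\theta\, g(T\wedge\nu_j^-)\ge(1+o(1))G_j.
$$
*In particular, $V_\theta\ge(1+o(1))\max_{j\ne i}G_j$.*

*Proof.* Take $x=-u^{-1/2}$. On $\{T<\nu_j^-\}$ we have $\lambda_{\vartheta,\eta}(T)<a+x$. Hence $\mathsf P_\vartheta(T<\nu_j^-,\ d=i)\le e^{a+x}\alpha_{ji}=e^x\to0$, and Lemma 3.3 applies. ∎

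## 4. Asymptotic optimality and inefficiency for simple hypotheses

### 4.1. The tilted matrix SPRT

For any times $\nu_j\le\bar\nu_j<\infty$ and any $T$,
$$
g\big(\max_j\bar\nu_j\big)\le g(T)+\sum_j\big[g(\bar\nu_j)-g(T\wedge\nu_j)\big]. \tag{4.1}
$$
Indeed, every summand is nonnegative, and the one with the largest $\bar\nu_j$ suffices.

**Lemma 4.1.** *Let $\theta$ be regular with index $i$. Let $0\le x_j=o(A)$ and $\bar n=\max_{j\ne i}\bar\nu_{\vartheta_j}(a_{ji}+x_j)$.*

(a) *If $u_jx_j\to0$ for all $j\neq i$, then $\mathsf E_\theta\, g(\bar n)\le(1+o(1))V_\theta$.*

(b) *If $\theta$ is nondegenerate with dominant index $j$, then $\mathsf E_\theta\, g(\bar n)\le Ge^{u_jx_j+o(1)}$.*

*Proof.* Fix $j$, and let $\nu=\nu_\vartheta(a+x)$ and $\bar\nu=\bar\nu_\vartheta(a+x)$. Since $s,u\to0$, Lemma 3.1 and (3.7) give
$$
\mathsf E_\theta e^{s\psi(\bar\nu)}\sim\mathsf E_\theta e^{s\psi(\nu)}\sim\mathsf E_\vartheta e^{u\lambda_{\vartheta,\eta}(\nu)}\sim e^{u(a+x)}. \tag{4.2}
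$$
By (3.8), $\mathsf E_\theta\, g(\bar\nu)\le G_je^{ux+o(1)}$. Summing over $j$ and using (3.10) proves (b).

For (a), apply (4.1) with $\nu_j=\nu_j^-$ and with tests satisfying $\mathsf E_\theta[T^r]\le V_\theta+1$. By Theorem 3.1, each summand has expectation $o(G_j)=o(V_\theta)$. ∎

We also need to handle the supremum in (2.1). The function $\zeta Z_n-\psi(n)b(\zeta)$ is concave in $\zeta$, and $\eta_j$ is the endpoint of $\Theta_j$ facing $\vartheta_j$. Hence, for $y\ge0$,
$$
\lambda_{\vartheta_j,\eta_j}(n)\ge y+C\quad\Longrightarrow\quad \ell_n(\vartheta_j)-\sup_{\Theta_j}\ell_n\ge y. \tag{4.3}
$$

**Theorem 4.1.** *Let $\theta$ be regular with index $i$. Any test (2.1) with $q_n^{ij}=p_{\vartheta_j,n}$ for all $j\ne i$ is first-order optimal at $\theta$. If $\theta$ is nondegenerate, then*
$$
V_\theta\sim G\qquad\text{and}\qquad \log\frac{V_\theta}{\Psi(a/I)^r}\doteq D .
$$

*Proof.* By (4.3), the test stops no later than $\bar n$ with $x_j=C$. Apply Lemma 4.1, Theorem 3.1 and (3.9). ∎

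The theorem allows composite hypotheses. For simple ones, the construction can be carried out at every $\theta_i$ simultaneously. The resulting *tilted MSPRT* is first-order optimal under all hypotheses, for every $\psi$ satisfying C1.

### 4.2. Exact inefficiency of the MSPRT

**Theorem 4.2.** *Let the hypotheses be simple, and let $\theta=\theta_i$ be nondegenerate. Then*
$$
\Delta_\theta(T_*)\doteq\gamma D=\frac{\sigma^2r^3}{2I^4}\,a\,\rho(a/I)^3 .
$$
*The lower bound in this relation remains valid for any thresholds $a'_{kl}\sim a_{kl}$ that keep the MSPRT in $\mathbb C(\boldsymbol\alpha)$.*

*Proof. Upper bound.* Fix $j\ne i$. For small $\kappa>0$, let $\xi=(1-\kappa)\theta+\kappa\eta$ and
$$
\varphi(\kappa)=(1-\kappa)b(\theta)+\kappa b(\eta)-b(\xi)=\kappa I-\kappa^2\chi(\kappa).
$$
Since $b\in C^3$, we have $\chi\in C^1$ and $\chi(0)=\sigma^2/2$. By C2,
$$
\lambda_{\theta,\xi}(n)=\kappa\lambda_{\theta,\eta}(n)-\varphi(\kappa)\psi(n)+O(\kappa).
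$$
Choose $\kappa\to0$ with $\varphi(\kappa)=s$. The argument for (4.2), with $\mathsf P_\xi$ in place of $\mathsf P_\vartheta$, gives $\mathsf E_\theta e^{s\psi(\bar\nu_\theta(a))}\sim e^{\kappa a}$. By (3.8),
$$
\mathsf E_\theta\, g(\bar\nu_\theta(a))\le G_je^{(\kappa-u)a+o(1)}.
$$
The definition of $s$ can be written as $s=b(\theta)+ub(\eta)-(1+u)b(\vartheta)=(1+u)\varphi\big(u/(1+u)\big)$. Therefore
$$
\varphi(\kappa)-\varphi(u)=u^2\left[\chi(u)-\frac{\chi(u/(1+u))}{1+u}\right]\sim\frac{\sigma^2u^3}2 .
$$
Since $\varphi'(0)=I$, it follows that $(\kappa-u)a\sim\gamma D=o(\gamma A)$. Finally, $T_*$ is at most the largest of the times $\bar\nu_\theta(a_{ji})$, $j\ne i$. By (3.10), the non-dominant indices contribute $o(G)$.

*Lower bound.* Let $j$ be dominant and $a'=a'_{ji}$. By nondegeneracy and (3.4), with $\mathsf P_\theta$-probability tending to one the test stops at $\nu_\theta(a')$ and accepts $\mathsf H_i$. The overshoot is tight by Lemma 3.1. Hence
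$$
e^{-a}\ge\mathsf P_\eta(d=i)=\mathsf E_\theta\big[e^{-\lambda_{\theta,\eta}(T_*)};d=i\big]\ge ce^{-a'},
$$
so $a'\ge a-C$.

Fix $\varepsilon\in(0,1/3)$. Let $x=(1-3\varepsilon)D-u^{-1/2}$ and $\nu=\nu_\vartheta(a+x)$, and work under $\mathsf P_\vartheta$. Uniformly over $\psi(n)\le(1-\varepsilon)t$, we have $\lambda_{\theta,\eta}(n)\le(1-\varepsilon)a+o_P(a)$. Uniformly over the remaining $n<\nu$, (3.2) and (3.4) give
$$
\lambda_{\theta,\vartheta}(n)=-\psi(n)I(\vartheta,\theta)+O_P(u\sqrt a)\le-(1-2\varepsilon)D+O_P(\sqrt D).
$$
Adding $\lambda_{\vartheta,\eta}(n)<a+x$, we obtain
$$
\lambda_{\theta,\eta}(n)\le a-\varepsilon D-u^{-1/2}+O_P(\sqrt D).
$$
Now $(\varepsilon D+u^{-1/2})/(1+\sqrt D)\to\infty$. So, with probability tending to one, $\lambda_{\theta,\eta}(n)<a'$ for all $n<\nu$. Thus $\mathsf P_\vartheta(T_*<\nu,\ d=i)\to0$.

Lemma 3.3 and Theorem 4.1 give $\Delta_\theta(T_*)\ge(1-3\varepsilon+o(1))\gamma D+o(1)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

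**Corollary 4.1.** *At a nondegenerate point, $V_\theta\sim\Psi(a/I)^r$ if and only if $\psi\gg(\log n)^2$. At a nondegenerate $\theta_i$, the MSPRT is first-order optimal if and only if $\psi\gg(\log n)^{3/2}$.*

*Proof.* We have $D\asymp A\rho(A)^2$ and $\gamma D\asymp A\rho(A)^3$. For $0<\delta<1$, the condition $\tau^\delta\rho(\tau)\to0$ is equivalent to $\log\Psi(\tau)=o(\tau^{1-\delta})$. One direction follows by integration. The other follows from $\tau\rho(\tau)\le2\log\Psi(\tau)$, which holds for large $\tau$ because $\rho$ decreases. Take $\delta=1/2$ and $\delta=1/3$. ∎

### 4.3. General non-i.i.d. models

The sufficiency of the rate $(\log n)^{3/2}$ needs neither C2 nor nondegeneracy. Let $\mathsf P_0,\dots,\mathsf P_N$ be arbitrary locally equivalent measures, with log-likelihood ratios $\lambda_{ij}(n)$.

**C3.** *Bernstein Condition.* There are numbers $I_{ij}\in(0,\infty)$ such that (3.3) holds under $\mathsf P_i$ with $\lambda_{ij}(n)-I_{ij}\psi(n)$ in place of $W_n^\xi$, for all $i\ne j$.

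Condition C2 implies C3. By Ville's inequality, C3 also holds whenever, for $|z|\le z_0$,
$$
\log\mathsf E_i\big[e^{z(\lambda_{ij}(n)-\lambda_{ij}(n-1))}\mid\mathscr F_{n-1}\big]\le(zI_{ij}+Cz^2)\,(\psi(n)-\psi(n-1)).
$$

**Theorem 4.3.** *Assume C1, C3 and $\psi\gg(\log n)^{3/2}$. Then the MSPRT is first-order optimal under every $\mathsf P_i$.*

*Proof.* Fix $i$, let $V=\inf\mathsf E_i\,g(T)$, and fix $j\ne i$. In this proof put $a=a_{ji}$, $I=I_{ij}$, $t=a/I$ and $s=h'(t)$. Then $s^3a\to0$ and $sa\to\infty$.

Let $x=Ks^2a+s^{-1/2}$ with $K$ a large constant, so that $x\to\infty$, $x=o(a)$ and $sx\to0$. Let $\nu$ be the first time at which $\lambda_{ij}\ge a-x$, and let $\bar\nu=1+\sup\{n:\lambda_{ij}(n)<a\}$.

By C3, $\psi(\bar\nu)\le(a+y)/(I-Cz)+C$ with probability at least $1-Ce^{-zy}$. Taking $z=4s/I$ and using $g(n)\le e^{h(t)+s(\psi(n)-t)}$, we get
$$
\big(\mathsf E_i\,g(\bar\nu)^2\big)^{1/2}\le Ce^{h(t)+Cs^2a}. \tag{4.4}
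$$
For any test in $\mathbb C(\boldsymbol\alpha)$, a change of measure gives $\mathsf P_i(T<\nu)\le e^{-x}+\sum_{k\ne i}\alpha_{ik}\le2e^{-x}$ for large $A$. By C3 with $z=a^{-1/2}$, we also have $\psi(\nu)\ge t-C(x+\sqrt a)$ with probability at least $1/2$. Since $h'\le2s$ on $[t/2,\infty)$ and $s\sqrt a\le1+s^2a$,
$$
V\ge ce^{h(t)-Cs^2a}. \tag{4.5}
$$
The constants in (4.4) and (4.5) do not depend on $K$. For large $K$, the Cauchy–Schwarz inequality therefore gives, uniformly over the class,
$$
\mathsf E_i[g(\nu)-g(T\wedge\nu)]\le\mathsf E_i[g(\bar\nu);T<\nu]=o(V).
$$
In particular, $\mathsf E_i\,g(\nu)\le(1+o(1))V$.

Let $\delta=\psi(\bar\nu)-\psi(\nu)$. By C3, $\mathsf P_i\{\delta>C(x+y)\mid\mathscr F_\nu\}\le Ce^{-cy}$. Hence $\mathsf E_i[e^{2s\delta}\mid\mathscr F_\nu]\le1+o(1)$ uniformly. Moreover,
$$
g(\bar\nu)\le\big(g(\nu)+e^{h(t/2)}\big)e^{2s\delta},\qquad e^{h(t/2)}\le e^{h(t)-st/2}=o(V).
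$$
Thus $\mathsf E_i[g(\bar\nu)-g(T\wedge\nu)]=o(V)$ for each $j$. Since $T_*\le\max_j\bar\nu_j$, the theorem follows from (4.1). ∎

## 5. Uniform asymptotic optimality for composite hypotheses

### 5.1. Exact inefficiency of the MMSPRT

**Theorem 5.1.** *At every nondegenerate point,*
$$
\Delta_\theta(T_\pi)\doteq\tfrac12\gamma\log a .
$$
*If $\rho(\tau)\log\tau\to0$, the MMSPRT is first-order optimal at every regular point.*

*Proof. Upper bound.* Restrict the mixture to the interval with center $\zeta$ and half-length $c(1+\psi(n))^{-1/2}$, and bound the density of $\pi$ from below. Jensen's inequality and C2 give
$$
\log q_n\ge\ell_n(\zeta)-\tfrac12\log(1+\psi(n))-C, \tag{5.1}
$$
uniformly for $\zeta$ in compact subsets of the interior of $\Theta$.

Let $K$ be large. By (5.1), (4.3) and (3.5), $\mathsf P_\theta(T_\pi>n_k)\le Ce^{-ck}$ for $k\ge KA/2$. Since $g(n_k)=e^{o(k)}$, the event $\{\psi(T_\pi)>KA\}$ contributes $o(1)$ to $\mathsf E_\theta\, g(T_\pi)$.

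On the complementary event, (5.1) and (4.3) give $T_\pi\le\bar n$ with $x_j=\frac12\log a_{ji}+C$. Lemma 4.1 now yields the upper bound and the last assertion.

*Lower bound.* The process $M_n=q_n/p_{\vartheta,n}$ is a $\mathsf P_\vartheta$-martingale with mean one, so $\sup_nM_n=O_P(1)$. By (3.2) and a Gaussian integral,
$$
M_n\le C\psi(n)^{-1/2}\exp\{C(W_n^\vartheta)^2/\psi(n)\}.
$$
At $m=n_{\lfloor t/2\rfloor}$ this gives $M_m=O_P(a^{-1/2})$. By Ville's inequality, $\sup_{n\ge m}M_n=O_P(a^{-1/2})$.

Let $x=\frac12\log a-u^{-1/2}$ and $\nu=\nu_\vartheta(a+x)$. We have $\lambda_{ij}^*(n)\le\lambda_{\vartheta,\eta}(n)+\log M_n$. Uniformly for $n\le m$, this is at most $a/2+o_P(a)$. Uniformly for $m<n<\nu$, it is at most $a-u^{-1/2}+O_P(1)$. Hence $\mathsf P_\vartheta(T_\pi<\nu,\ d=i)\to0$, and Lemma 3.3 applies. ∎

### 5.2. A lower bound for arbitrary tests

The test in Theorem 4.1 is tuned to a given $\theta$. No single family of tests can improve on the mixture's loss at a set of parameters of positive measure.

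**Theorem 5.2.** *Consider any family of tests in $\mathbb C(\boldsymbol\alpha)$ and any sequence $A_m\to\infty$ with $\sum_m1/\log A_m<\infty$. For Lebesgue-almost every nondegenerate $\theta$, along this sequence,*
$$
\Delta_\theta(T)\ge\big(\tfrac12+o(1)\big)\gamma\log a+o(1).
$$

*Proof.* It suffices to treat a compact interval $J$ of nondegenerate points. On $J$, the indices $i,j$ and the point $\eta$ are constant. The maximizer $\vartheta(\theta)$ is continuous in $\theta$, and it tends to $\theta$ uniformly on $J$. It solves
$$
\frac{\theta-\vartheta}{\vartheta-\eta}\,I(\vartheta,\eta)+I(\vartheta,\theta)=h'\!\left(\frac a{I(\vartheta,\eta)}\right).
$$
Near the diagonal $\vartheta=\theta$, the $\theta$-derivative of the left side is bounded away from zero. Both sides are Lipschitz in $\vartheta$, uniformly in $A$; for the right side this follows from (3.1). Hence
$$
|\theta-\theta'|\le C|\vartheta(\theta)-\vartheta(\theta')| \tag{5.2}
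$$
whenever $A$ is large and $|\vartheta(\theta)-\vartheta(\theta')|\le c$.

Let $x=\frac12\log a-2\log\log a$ and $\nu=\nu_{\vartheta(\theta)}(a+x)$. Define
$$
B_\theta=\Big\{d=i,\ \ T<\nu,\ \ \big|Z_T/\psi(T)-b'(\vartheta(\theta))\big|\le a^{-1/2}\log a\Big\}.
$$
By (5.2), each sample path belongs to $B_\theta$ only for a set of $\theta\in J$ of measure at most $Ca^{-1/2}\log a$. A change of measure and Fubini's theorem give
$$
\int_J\mathsf P_{\vartheta(\theta)}(B_\theta)\,d\theta\le e^{a+x}\int_J\mathsf P_\eta(B_\theta)\,d\theta\le Ce^{a+x}\,\frac{\log a}{\sqrt a}\,\mathsf P_\eta(d=i)\le\frac C{\log a}.
$$
These bounds are summable along $A_m$. So $\mathsf P_{\vartheta(\theta)}(B_\theta)\to0$ for almost every $\theta\in J$.

Fix such a $\theta$. By Theorem 3.1 and (3.11), outside an event of vanishing $\mathsf P_\vartheta$-probability, $T<\nu$ implies $t/2\le\psi(T)\le2t$. By (3.4), the last condition in $B_\theta$ then also holds outside such an event. Thus $\mathsf P_\vartheta(T<\nu,\ d=i)\to0$, and Lemma 3.3 completes the proof. ∎

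### 5.3. First-order uniform optimality of the AMSPRT

We call the model *exact* if $\ell_n(\theta)=\theta Z_n-v_nb(\theta)$ up to a term free of $\theta$. Here $v_n$ is deterministic and nondecreasing, $v_0=0$, and $v_n=\psi(n)+O(1)$.

**Theorem 5.3.** *If the model is exact and $\rho(\tau)\log\tau\to0$, the AMSPRT is first-order optimal at every regular point.*

*Proof.* We use the standard follow-the-leader decomposition (see [2, Chapter 3]):
$$
U_n:=\ell_n(\hat\theta_n)-\log q_n=\sum_{m\le n}w_m,\qquad w_m=\ell_m(\hat\theta_m)-\ell_m(\hat\theta_{m-1})\ge0 .
$$
Terms with $v_m=0$ vanish. For the others, let $\delta_m=v_m-v_{m-1}$ and $e_m=Z_m-Z_{m-1}-\delta_mb'(\hat\theta_{m-1})$. We have $\ell'_{m-1}(\hat\theta_{m-1})(\zeta-\hat\theta_{m-1})\le0$ for $\zeta\in\Theta$, and $\ell_m''\le-cv_m$. Consequently,
$$
w_m\le C\min\{|e_m|,\ e_m^2/v_m\}.
$$
Under $\mathsf P_\xi$, the conditional moment generating function of $e_m$ is $\exp\{\delta_m[b(\xi+z)-b(\xi)-zb'(\hat\theta_{m-1})]\}$. Its second derivative is $O(\delta_m)$ for $|z|\le z_0$. Hence, for a small $\varepsilon>0$,
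$$
\mathsf E_\xi[e^{\varepsilon w_m}\mid\mathscr F_{m-1}]\le1+\varepsilon\,\mathsf E_\xi[w_me^{\varepsilon w_m}\mid\mathscr F_{m-1}]\le1+C\delta_m/v_m .
$$
Multiplying these bounds gives, uniformly for $\xi$ near $\theta$,
$$
\mathsf E_\xi e^{\varepsilon U_n}\le(2+\psi(n))^C. \tag{5.3}
$$

By (4.3), $\widehat T>n$ implies that for some $j\ne i$,
$$
\lambda_{\vartheta_j,\eta_j}(n)<a_{ji}+U_n+C. \tag{5.4}
$$
Together with (3.5) and (5.3), this gives $\mathsf P_\theta(\widehat T>n_k)\le Ce^{-ck}$ for $k>KA$, when $K$ is large. The blocks $n_k<\widehat T\le n_{k+1}$ with $k>KA$ therefore contribute $o(1)$ to $\mathsf E_\theta\, g(\widehat T)$.

Let $x=K'\log A$, and define $\bar n$ with $x_j=x+C$. If $\bar n\le n_k<\widehat T$, then $U_{n_k}>x$, and (5.4) holds at $n_k$ for some $j$. Call this event $E_{jk}$. By (3.7), (3.8) and (5.3),
$$
g(n_{k+1})\,\mathsf P_\theta(E_{jk})\le CG_j\,\mathsf E_{\vartheta_j}\big[e^{u_jU_{n_k}};U_{n_k}>x\big]\le CG_j(2+k)^Ce^{-\varepsilon x/2}.
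$$
For large $K'$, the sum over $j$ and $k\le KA$ is $o(V_\theta)$.

In the remaining case $n_k<\bar n$, so $\psi(\widehat T)\le\psi(\bar n)+C$. Since $h'\to0$, we conclude that
$$
\mathsf E_\theta\, g(\widehat T)\le(1+o(1))\,\mathsf E_\theta\, g(\bar n)+o(V_\theta).
$$
Lemma 4.1(a) applies because $\rho(A)\log A\to0$. ∎

**Corollary 5.1.** *If $\psi\gg\log n\,\log\log n$, the MMSPRT is first-order optimal at every regular point, and so is the AMSPRT in exact models. Otherwise, every family of tests in $\mathbb C(\boldsymbol\alpha)$ fails to be first-order optimal at almost every regular point.*

*Proof.* As in Corollary 4.1, $\rho(\tau)\log\tau\to0$ is equivalent to $\log\Psi(\tau)=o(\tau/\log\tau)$. This in turn is equivalent to $\psi\gg\log n\,\log\log n$. If it holds, use Theorems 5.1 and 5.3. If not, apply Theorem 5.2 along a sparse sequence with $\rho(A_m)\log A_m\ge c$. ∎

### 5.4. Logarithmic growth

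At the boundary of C1, the minimal moments become powers of the error probabilities.

**Theorem 5.4.** *Assume C2 with $\psi(n)=\log(1+n)$. Suppose that $I(\zeta,\theta)>r$ at both endpoints $\zeta$ of $\Theta$. Then*
$$
\lim\frac{\log V_\theta}A=\lim\frac{\log\mathsf E_\theta[T_\pi^r]}A=\max_{\zeta\in\Theta}L(\zeta)\,\big(r-I(\zeta,\theta)\big).
$$
*For two simple hypotheses and $\theta=\theta_1$, the value $\liminf A^{-1}\log\mathsf E_\theta[T_*^r]$ for the SPRT is strictly larger.*

*Proof.* Estimates (3.2)–(3.4) and (5.1) remain valid. Fix an interior $\zeta$ and let $k=\lfloor(1-\varepsilon)L(\zeta)A\rfloor$. For each $i$ there is $j\ne i$ with $kI_j(\zeta)\le(1-\varepsilon)c_{ji}A$. The change of measure in Lemma 3.3 thus gives $\mathsf P_\zeta(T\le n_k)\to0$ for any tests in the class. By (3.2) and (3.4),
$$
\mathsf E_\theta[T^r]\ge n_k^r\,\mathsf P_\theta(T>n_k)\ge e^{k(r-I(\zeta,\theta))-o(A)}. \tag{5.5}
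$$
This proves the lower bound.

For the upper bound, let $\xi_n$ maximize $\zeta Z_n-\psi(n)b(\zeta)$ over $\Theta$. For $\zeta>\theta$, the event $\xi_n\ge\zeta$ implies $\lambda_{\zeta,\theta}(n)\ge\psi(n)I(\zeta,\theta)-C$. Its $\mathsf P_\theta$-probability is therefore at most $Ce^{-\psi(n)I(\zeta,\theta)}$. The same bound holds for $\xi_n\le\zeta<\theta$.

Choose a compact interval $\Theta'\ni\theta$ in the interior of $\Theta$, with $I(\cdot,\theta)>r$ at its endpoints. In the bound
$$
\mathsf E_\theta[T_\pi^r]\le C\sum_ke^{rk}\,\mathsf P_\theta(T_\pi>n_k),
$$
the events $\xi_{n_k}\notin\Theta'$ contribute $O(1)$.

If $\xi_n\in\Theta'$, then (5.1) gives $\lambda^*_{ij}(n)\ge\psi(n)I_j(\xi_n)-C\log(2+\psi(n))$. The function $L$ is positive, finite and continuous, so $T_\pi>n$ then forces $\psi(n)\le(1+\varepsilon)L(\xi_n)A$ for large $A$. Divide $\Theta'$ into finitely many short intervals $Q$. Each contributes at most
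$$
CA\exp\Big\{(1+\varepsilon)A\,\max_QL\cdot\big(r-\min_QI(\cdot,\theta)\big)^+\Big\}.
$$
Refining the partition and letting $\varepsilon\to0$ proves the upper bound.

For two simple hypotheses, the maximized function has nonzero derivative at $\theta_0$ and at $\theta_1$. A maximizer $\zeta$ thus differs from both, and it satisfies $I(\zeta,\theta)<r$. Under $\mathsf P_\zeta$, the SPRT statistic has drift $\mu=I(\zeta,\theta_0)-I(\zeta,\theta_1)$. By (3.4), inequality (5.5) holds for the SPRT with $L(\zeta)$ replaced by $c_{01}/\mu$ if $\mu>0$, by $c_{10}/|\mu|$ if $\mu<0$, and by an arbitrarily large number if $\mu=0$. Each replacement exceeds $L(\zeta)$. ∎

## 6. Examples

### 6.1. Example 1: A fading signal in autoregressive noise

Consider Example 1 of [16], where $X_n=\theta S_n+\xi_n$ and the noise is a known Gaussian autoregression. Take the innovation variance to be one, and let $\widetilde S_n,\widetilde X_n$ be the whitened signal and data. The model is exact, with
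$$
Z_n=\sum_{m\le n}\widetilde S_m\widetilde X_m,\qquad v_n=\sum_{m\le n}\widetilde S_m^2,\qquad b(\theta)=\theta^2/2.
$$
Suppose that $v_n=\log^\beta(1+n)+O(1)$ with $\beta>1$, and test $\theta=0$ against $\theta=\theta_1$. Then $I=\theta_1^2/2$, $\sigma^2=2I$, and
$$
D=\frac{r^2}{\beta^2I}\Big(\frac aI\Big)^{2/\beta-1},\qquad \gamma D=\frac{r^3}{\beta^3I^2}\Big(\frac aI\Big)^{3/\beta-2}.
$$
At $\beta=2$, formula (1.1) is too small by the factor $e^{r^2/(4I)}$. For Wald's test, Theorem 4.2 gives
$$
\frac{\mathsf E_{\theta_1}[T_*^r]}{V_{\theta_1}}\longrightarrow
\begin{cases}
1,&\beta>3/2,\\
\exp\{8r^3/(27I^2)\},&\beta=3/2,\\
\infty,&1<\beta<3/2.
\end{cases}
$$
For $r=1$ and $\theta_1=1$, the critical value is $e^{32/27}\approx3.27$. The mixture and adaptive tests are first-order optimal for every $\beta>1$.

### 6.2. Example 2: Counts with decaying intensity

Let $X_n$ be independent Poisson variables with means $e^\theta\mu_n$. The model is exact, with $b(\theta)=e^\theta$ and $v_n=\sum_{m\le n}\mu_m$. Intensities $\mu_n=\beta\log^{\beta-1}(1+n)/(1+n)$ give the same critical exponents $2$ and $3/2$.

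For $\mu_n=1/n$, as in Omori's law for aftershocks, C2 holds with $\psi(n)=\log(1+n)$. The same is true for sequential sampling from the Ewens distribution with parameter $e^\theta$. There $Z_n$ is the number of distinct types, and the log-likelihood is $\theta Z_n-\sum_{m<n}\log(e^\theta+m)$. In both cases, Theorem 5.4 applies when $r<e^\theta$ and $\Theta$ is wide enough.

## 7. Concluding remarks

1. Under C1 and C2, inequality (3.3) shows that $\lambda_{\theta,\vartheta}(n)/\psi(n)$ converges $r$-completely for every $r$. Thus $r$-complete convergence and superlogarithmic growth together do not imply optimality of the MSPRT. This is consistent with the theorems of [16], and shows that their assumption on $\Psi(\delta\tau)/\Psi(\tau)$ cannot simply be dropped.

2. The three thresholds do not depend on $r$. The tilted MSPRT does depend on $r$, whereas a single mixture test is optimal for all moments whenever $\psi\gg\log n\,\log\log n$.

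3. Apart from Theorem 4.3, the results concern a scalar parameter. The first-order statements exclude non-regular points of the indifference zone. The proofs also use the smoothness in C1 and the fact that the information equals $\psi(n)$ up to $O(1)$. We make no claim for models in which it is only asymptotically equivalent to $\psi(n)$.
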